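# 'Imitate the Best' vs 'Imitate the Luckiest'

Claude

*Autonomous unpublished manuscript*

**Abstract**

Members of an infinite population face a multi-armed bandit and copy the most successful individual they observe. Schlag showed that, under idiosyncratic noise and for any sample size, this raises the average payoff whenever the actions in use differ in expected payoff.

We give a short proof by comparing the most successful individual with the luckiest one. The former never uses a worse action than the latter, and the action of the latter is a random draw from the population. The same comparison shows that inefficient actions vanish at a geometric rate.

## 1 Introduction

An individual who follows the rule *'imitate the best'* (Axelrod [1]) copies the action behind the highest payoff she has seen. With a single observation this becomes *'imitate if better'* (Malawski [6], Ellison and Fudenberg [2]). A high payoff may reflect a good action or merely good luck, and in general bandits such rules can lower the average payoff of the population (Schlag [8]).

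The main theorem of Schlag [7, Theorem 7] states that this cannot happen when noise is *idiosyncratic*, that is, when all actions share one noise distribution. For any number of actions and any sample size, the average payoff then rises strictly as long as two actions in use have different expected payoffs. The original proof averages over all permutations of the noise within a sample and then runs an induction over the actions.

Our proof uses a fictitious rule, *'imitate the luckiest'*, which copies the individual with the largest noise term. This rule leaves the population unchanged, since luck is independent of the action used. Moreover, in every sample 'imitate the best' selects an action that is at least as good: someone who earns as much as the luckiest individual, with no more luck, cannot be using a worse action.

The idea of looking at the largest noise term is already present in [7]. The simplification comes from selecting its recipient without reference to the actions, and from leaving the actions random. The argument covers all sample sizes, noise distributions and tie breaking rules at once, and it relies on no earlier result.

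## 2 The Setting

The model is that of [7]. There is a finite set $A$ of actions. In an *idiosyncratic bandit*, action $i$ pays $\pi_i+Z$, where $\pi_i$ is its expected payoff and the distribution of the noise $Z$ is the same for all $i$. The noise is drawn independently at each pull. Actions that maximize $\pi_i$ are called *efficient*. A *state* $x=(x_i)_{i\in A}$ lists the shares of an infinite population using each action, and $\bar\pi(x)=\sum_i x_i\pi_i$ is its average payoff.

In each round a randomly selected proportion $\alpha\in(0,1]$ of the population revises. A revising individual observes her own last action and payoff, together with those of $N\geq1$ randomly sampled others. Give her the number $1$ and the others the numbers $2,\dots,N+1$. Individual $k$ used action $a_k$ and received

$$u_k=\pi_{a_k}+Z_k .$$

Here each $a_k$ has distribution $x$, each $Z_k$ is distributed as $Z$, and these $2(N+1)$ random variables are independent.

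A *behavioral rule* $F$ turns the observations into a new action $c$, possibly at random. When everyone follows $F$, the next state $x'$ is given by

$$x_i'=(1-\alpha)x_i+\alpha P(c=i). \tag{1}$$

The average payoff therefore changes by

$$EIP(F,x)\equiv\bar\pi(x')-\bar\pi(x)=\alpha\left(E[\pi_c]-\bar\pi(x)\right). \tag{2}$$

The rule $F$ is *idiosyncratic strictly improving* if $EIP(F,x)\geq0$ for every idiosyncratic bandit and every state $x$, with strict inequality whenever there are actions $i,j$ with $x_ix_j>0$ and $\pi_i\neq\pi_j$.

## 3 Single and Multiple Sampling

### 3.1 'Imitate the Best'

We write $F_{IB}$ for any rule that always chooses $c=a_B$ for some individual $B$ with $u_B=\max_k u_k$. Ties may be resolved in any way. In the version defined in [7], an individual keeps her action if her own payoff is maximal, and otherwise randomizes uniformly over the actions that attained the maximum. For $N=1$ that version is 'imitate if better'. The following statement thus contains both Theorem 2 and Theorem 7 of [7].

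**Theorem 1** (Schlag [7]) *Let $N\geq1$. However ties are resolved, $F_{IB}$ is idiosyncratic strictly improving.*

**Proof.** Let $L$ be the luckiest individual, defined as the smallest index $k$ that maximizes $Z_k$. Since $u_B\geq u_L$,

$$\pi_{a_B}-\pi_{a_L}\;\geq\;Z_L-Z_B\;\geq\;0. \tag{3}$$

Conditional on the noise terms, $L$ is fixed while the actions are still independent draws from $x$. So $a_L$ has distribution $x$, and (2) and (3) give

$$EIP(F_{IB},x)=\alpha E\left[\pi_{a_B}-\pi_{a_L}\right]\geq0. \tag{4}$$

Now let $x_ix_j>0$ and $d=\pi_j-\pi_i>0$. One of the intervals $[md,(m+1)d)$, $m\in\mathbb Z$, contains $Z$ with probability $p>0$. With probability $p^{N+1}x_ix_j^N>0$, all noise terms lie in this interval, $L$ uses $i$, and the other $N$ individuals use $j$. On this event the noise terms differ by less than $d$, so the others all earn more than $L$ and $\pi_{a_B}-\pi_{a_L}=d>0$. Hence the inequality in (4) is strict. ■

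**Remark 1** Since $a_L$ has distribution $x$, (1) and (3) show that for every $r\in\mathbb R$ the share of individuals using actions with $\pi_i\geq r$ never falls. The improvement therefore holds in the sense of first order stochastic dominance. For this conclusion, and for (4), the vector $(Z_1,\dots,Z_{N+1})$ may have any joint distribution, as long as it is independent of the vector of actions.

### 3.2 Learning the Efficient Action

Schlag [7] concludes from his theorem that the population eventually plays efficiently if all actions are present at the outset. We obtain this conclusion, together with a rate, by also looking at the second luckiest individual.

Assume that some action is inefficient, as otherwise there is nothing to learn. Let $\pi^*=\max_i\pi_i$, and let $\delta>0$ be the smallest value of $\pi^*-\pi_i$ among the inefficient actions. Let $q$ be the probability that the two largest of $Z_1,\dots,Z_{N+1}$, counted with multiplicity, differ by less than $\delta$. Then $q>0$, because with positive probability all noise terms fall in the same interval $[m\delta,(m+1)\delta)$.

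**Corollary 2** *Let $y_t$ be the total share of the efficient actions in round $t$ when everyone follows $F_{IB}$. Then*

$$y_{t+1}\geq y_t+\alpha q\,y_t(1-y_t). \tag{5}$$

*Consequently $1-y_t\leq(1-y_0)(1-\alpha qy_0)^t$, and $y_t\to1$ whenever $y_0>0$.*

**Proof.** Let $M$ be the smallest index that maximizes $Z_k$ among $k\neq L$. Like $L$, it is determined by the noise terms. We exhibit two disjoint events on which $a_B$ is efficient.

First, $a_L$ is efficient with probability $y_t$, and then so is $a_B$ by (3).

Second, with probability $q(1-y_t)y_t$ we have that $Z_L-Z_M<\delta$, $a_L$ is inefficient and $a_M$ is efficient. Every individual $k$ with an inefficient action then receives

$$u_k\leq\pi^*-\delta+Z_L<\pi^*+Z_M=u_M,$$

so $a_B$ is again efficient.

Adding the two probabilities and using (1) gives (5). In particular $y_t\geq y_0$ for all $t$, so (5) yields $1-y_{t+1}\leq(1-y_t)(1-\alpha qy_0)$. Iterating this inequality proves the remaining claims. ■

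**Remark 2** With two actions, $N=1$ and non-atomic noise, the two events above are, up to a null set, the only ways for $a_B$ to be efficient. In this case (5) holds with equality.

## 4 Discussion

The closest earlier argument is the original one. Schlag [7] passes to groups of $N+1$ individuals who sample each other, fixes their actions and their noise values, and averages over the $(N+1)!$ assignments of these values. He bounds the outcome from below by the best action among those that receive the largest noise term. This worst case bound is the counterpart of (3). His benchmark, however, depends on the actions when noise terms tie. Its distribution is controlled through inequalities between partial sums, which an induction over the ordered actions turns into a payoff comparison. For strictness he refers to the single sampling proof, where atomic and non-atomic noise are treated separately.

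Our benchmark $a_L$ has distribution exactly $x$. This removes the passage to groups, the permutations, the ordering of the actions, the partial sums and the induction. Because (4) expresses the gain exactly as the mean of a nonnegative random variable, a single event of positive probability settles strictness.

Another route is to compute the probability that each action wins, as is done in the study of best-of-$N$ selection (for two types of candidates see Iyengar [3, Proposition 3]). One would then show that an individual's chance of winning is monotone in her expected payoff, apply a covariance inequality, and attend to ties and strictness. The comparison with the luckiest individual needs no winning probabilities and no covariance inequality.

Inequality (3) is an instance of a familiar device from revealed preference theory, that of adding two optimality conditions. Related comparisons are known for selection by a threshold. Lagziel and Lehrer [4, Lemma 2] and Lu and Smits [5, Proposition 1] show that scaling up the noise cannot improve the selected group when the selection rate is held fixed. 'Imitate the luckiest' can be viewed as the extreme of such a scaling, in which only the noise counts.

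Finally, the proof shows where idiosyncratic noise matters. Inequality (3) is valid in every bandit. But if the noise distribution varies with the action, the luckiest individual need no longer be representative of the population. In large samples she tends to use an action capable of large positive deviations, which may well be inefficient (compare [7, Corollary 10]).

## References

[1] R. M. Axelrod, *The Evolution of Cooperation*, Basic Books, New York, 1984.

[2] G. Ellison and D. Fudenberg, Word-of-Mouth Communication and Social Learning, *Quart. J. Econ.* **110** (1995), 93-125.

[3] S. Iyengar, "Sample, Mix, or Verify? Allocating Test-Time Compute under Imperfect Verifiers," arXiv:2610.23255, 2026.

[4] D. Lagziel and E. Lehrer, Screening Dominance: A Comparison of Noisy Signals, *Amer. Econ. J.: Microeconomics* **14**(4) (2022), 1-24.

[5] Y. Lu and J. Smits, "Decision Noise in Threshold Selection," arXiv:2610.11089, 2026.

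[6] M. Malawski, "Some Learning Processes in Population Games," Dissertation, University of Bonn, 1989.

[7] K. H. Schlag, "'Imitate Best' vs 'Imitate Best Average'," University of Bonn, March 1996.

[8] K. H. Schlag, Why Imitate, and If So, How? A Boundedly Rational Approach to Multi-Armed Bandits, *J. Econ. Theory* **78** (1998), 130-156.
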